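# Exact sampling and optimal numerical error rates for NeuralODE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A NeuralODE defines its samples through the flow of a vector field, but a computer can evaluate this field only finitely often. We determine how accurately the generated distribution can be reproduced from $N$ evaluations. For vector fields of Hölder regularity $k\ge 3/2$ in any fixed dimension, the optimal error in Kullback-Leibler divergence has the exact order $(N^{2k+1}\log N)^{-(k-1)}$. The exponent is quadratic in $k$, whereas no Runge-Kutta scheme on a prescribed time grid improves on $N^{-2k}$.

If the number of evaluations may be random, the numerical error can be removed altogether. We prove that exact samples can be generated with a bounded expected number of evaluations if and only if $k>3/2$. The samplers use only values of the vector field and rest on a bounded, unbiased estimator for Liouville's formula.

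**Key words.** NeuralODE • Liouville's formula • exact sampling • randomized time integration • information-based complexity

**AMS subject classifications.** 68T05, 65C05, 65L70, 65Y20

## 1. Introduction

A NeuralODE generates data by transporting a simple source measure along the flow of a learned vector field [3]. Liouville's formula expresses the log-density of the generated measure as an integral of the divergence along trajectories. This makes likelihood training possible, and statistical rates for such training were proved by Marzouk, Ren, Wang and Zech [12]. These rates concern the exact flow, which cannot be computed.

Ehrhardt, Gottschalk and Riedlinger [5] brought the numerical solver into the learning theory. For vector fields of regularity $k\ge4$ and a second order Runge-Kutta scheme with $N$ evaluations, their bound on the Kullback-Leibler (KL) divergence contains a numerical term of order $N^{-2}$. This raises the question of how much numerical error is unavoidable. A generative model only has to produce the right distribution, so the known limits for approximating trajectories need not apply.

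We answer this question for all algorithms that access the vector field through evaluations. For a ball in $C^k$ with $k\ge3/2$, we prove

$$
\inf_{\text{samplers with }N\text{ evaluations}}\ \sup_{\xi}\ \mathrm{KL}(\text{exact law}\,\|\,\text{sampled law})\asymp \big(N^{2k+1}\log N\big)^{-(k-1)} .
$$

For $k=4$ this is $N^{-27}(\log N)^{-3}$, while schemes of any order on a prescribed time grid cannot improve on $N^{-8}$. We also construct a sampler with no error at all. Its expected cost is bounded for $k>3/2$, and we show that no such sampler exists for $k\le3/2$.

The rate has a simple interpretation. Randomized integration locates a trajectory up to a distance $N^{-k-1/2}$. Features of the density above this scale can be estimated without bias, and rejection sampling converts unbiased estimates into exact samples. Only the finer features are lost. Since the density has regularity $k-1$, their amplitude is the $(k-1)$-th power of the scale.

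For trajectories, the randomized rate $N^{-k-1/2}$ is due to Kacewicz [10] and Heinrich and Milla [7]. For distributions, analyses of Runge-Kutta samplers such as [5, 9] give errors governed by the order of the scheme. Exact or high-accuracy samplers are known for diffusions and diffusion models [1, 2]. They exploit Gaussian noise in the underlying dynamics, which a general ODE lacks.

Closest in method is the theory of Bernoulli factories [13, 8]. In particular, Holtz, Nazarov and Peres [8] relate the smoothness of a known function $F$ to the cost of simulating an $F(p)$-coin from a $p$-coin. In our problem the function is unknown as well, and its argument solves a nonlinear ODE. We borrow Poisson rejection from [1], randomized telescoping sums from [14] and the series method from [4]. The gain of a logarithm by unbiased estimation of trigonometric functions goes back to [11].

The paper is organized as follows. Section 2 fixes the class of flows and the cost model. Section 3 constructs estimators for trajectories and for Liouville's formula. Section 4 contains the samplers, the matching lower bounds and the consequences for learning.

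## 2. Sampling from generative flows

### 2.1. Flow Maps and Liouville's Formula

Let $k>1$ be real and $m=\lceil k\rceil-1$. We write $C^k$ for the Hölder space $C^{m,k-m}$. For a vector field $\xi:\mathbb R^d\times[0,1]\to\mathbb R^d$, let $\Phi_{0,t}$ be its flow and $\Phi=\Phi_{0,1}$.

**Assumptions 2.1.** Fix $d\ge1$ and $H>0$.

- A1) $\Omega\subset\mathbb R^d$ is nonempty, open and bounded, and $\nu$ is the uniform distribution on $\Omega$.
- A2) $\|\xi\|_{C^k(\mathbb R^d\times[0,1])}\le H$.
- A3) $\Phi(\Omega)=\Omega$.

Let $\mathcal F_k$ be the class of fields satisfying A2) and A3). Condition A3) holds, for example, if $\xi$ vanishes outside $\Omega$. As in [5], the generated measure is $\mu_\xi=(\Phi^{-1})_*\nu$. The opposite convention is equivalent by time reversal.

**Lemma 2.2** (Liouville's Formula, see [5, Section 2.1])**.** *The $\nu$-density of $\mu_\xi$ is $f_\xi=\det D\Phi=e^{L}$, where*

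$$
L(x)=\int_0^1\operatorname{div}\xi(z(t),t)\,dt,\qquad z(t)=\Phi_{0,t}(x).\tag{2.1}
$$

### 2.2. Samplers and Their Cost

A *sampler* is a measurable randomized algorithm that knows $d,k,H,\Omega$, evaluates $\xi$ at adaptively chosen points $(x,t)$, and almost surely returns a point of $\mathbb R^d$. Its *cost* $T$ is the number of evaluations. As usual in information-based complexity, operations that do not involve $\xi$ are exact and free.

We denote the law of the output by $\widetilde\mu_\xi$. A sampler has *budget* $N$ if $T\le N$ always. It is *exact* if $\widetilde\mu_\xi=\mu_\xi$ for every $\xi\in\mathcal F_k$. The total variation distance is normalized so that Pinsker's inequality reads $2\,\mathrm{TV}^2\le\mathrm{KL}$.

Unless stated otherwise, constants $c,C>0$ depend only on $d,k,H,\Omega$. We set

$$
\gamma=(k-1)\left(k+\tfrac12\right),\qquad r(N)=N^{-\gamma}(\log N)^{-(k-1)/2}\quad(N\ge2),
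$$

and $r(N)=r(2)$ for $0\le N<2$. For $k\ge3/2$ we have

$$
k^2>k+\tfrac12,\qquad 1\le\gamma<k^2\min\{1,k-1\},\tag{2.2}
$$

with $\gamma=1$ precisely at $k=3/2$.

## 3. Unbiased Estimation for Neural ODEs

Throughout this section $x\in\Omega$ is fixed and $z(t)=\Phi_{0,t}(x)$. All bounds are uniform in $x$, $t$ and $\xi\in\mathcal F_k$.

### 3.1. Local Interpolation and Time Integration

**Lemma 3.1** (Local Interpolation)**.** *Let $u_0\in\mathbb R^d$, $t\in[0,1]$ and $0<\rho\le1$. From $C$ evaluations one obtains a polynomial $P$ of degree at most $m$ with*

$$
|D^j(P-\xi(\cdot,t))(u)|\le C(\rho+|u-u_0|)^{k-j},\qquad u\in\mathbb R^d,\quad 0\le j\le m.
$$

*The same holds in the variables $(u,t)$ around a point $(u_0,t_0)$ with $t_0+\rho\le1$.*

*Proof.* Interpolate on $u_0+\rho S$, where $S$ is a fixed subset of the unit cube that is unisolvent for degree $m$. The Taylor polynomial $P_0$ at $u_0$ satisfies the asserted bound. The difference $P-P_0$ interpolates data of size $C\rho^k$, so its coefficients in the variable $(u-u_0)/\rho$ have this size. The bound follows. The proof in space-time is identical. ∎

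We call $P$ the interpolant with center $u_0$ and radius $\rho$.

**Lemma 3.2** (Reference Trajectory)**.** *There is a constant $N_0$ such that, for $N\ge N_0$, a deterministic algorithm with $CN$ evaluations produces a continuous, piecewise smooth curve $y_N$ with $y_N(0)=x$ and a matrix function $A_N$ satisfying*

$$
|\dot y_N-\xi(y_N,t)|+|y_N-z|\le CN^{-k},\qquad |A_N-D_x\xi(y_N,t)|\le CN^{1-k}.
$$

*Proof.* Put $t_i=i/N$. Let $P_i$ be the space-time interpolant with center $(y_N(t_i),t_i)$ and radius $1/N$. On $[t_i,t_{i+1}]$, solve $\dot y_N=P_i(y_N,t)$ and set $A_N=D_xP_i(y_N,t)$. Since $|P_i|\le C$ within distance one of its center, the solution exists for $N\ge N_0$ and moves by at most $C/N$. Lemma 3.1 and Gronwall's inequality give the estimates. ∎

### 3.2. Unbiased Estimators for Trajectories

Fix $N\ge N_0$ and suppose that the algorithm of Lemma 3.2 has been run for $N$ and $2N$. For a quantity $F$ depending on $\xi$, we write

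$$
F=\mathcal E(a)
$$

if at most $C$ further evaluations produce a random variable $\widehat F$ with $\mathbb E\widehat F=F$ and $|\widehat F|\le Ca$. This notation obeys four rules.

1. A quantity that is computable with $C$ further evaluations and bounded by $Ca$ is $\mathcal E(a)$.
2. $\mathcal E(a)+\mathcal E(b)=\mathcal E(a+b)$.
3. $\mathcal E(a)\,\mathcal E(b)=\mathcal E(ab)$, by multiplying independent estimates.
4. If $F(s)=\mathcal E(a)$ uniformly in $s$, then $\int_0^tF(s)\,ds=\mathcal E(a)$, by drawing $s$ uniformly.

We apply these rules a number of times that does not depend on $N$.

**Lemma 3.3** (Corrected Trajectories)**.** *There are deterministic curves $z_N$, $N\ge N_0$, such that*

$$
z_N(t)-y_N(t)=\mathcal E(N^{-k}),\qquad z_{2N}(t)-z_N(t)=\mathcal E(N^{-k^2}).\tag{3.1}
$$

*Consequently,*

$$
z-z_N=\sum_{i\ge0}\big(z_{2^{i+1}N}-z_{2^iN}\big),\qquad |z-z_N|\le CN^{-k^2}.\tag{3.2}
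$$

*Proof.* Let $Q_{N,t}$ be the interpolant of $\xi(\cdot,t)$ with center $y_N(t)$ and radius $N^{-k}$. Consider the polynomial

$$
R_t(w)=Q_{N,t}(y_N(t)+w)-\dot y_N(t)-A_N(t)w .
$$

Its coefficients are computable with $C$ evaluations. By Lemmas 3.1 and 3.2, the constant coefficient is $O(N^{-k})$, the linear one is $O(N^{1-k})$, and the others are $O(1)$. Factoring differences of monomials shows that, for $w,w'=\mathcal E(N^{-k})$,

$$
R_t(w)-R_t(w')=M\,(w-w')\quad\text{with a matrix }M=\mathcal E(N^{1-k}).\tag{3.3}
$$

Let $U(t,s)$ be the fundamental matrix of $\dot w=A_Nw$. It is bounded and needs no further evaluations. Define

$$
w_0=0,\qquad w_{i+1}(t)=\int_0^tU(t,s)R_s(w_i(s))\,ds .
$$

Induction with (3.3) gives $w_i=\mathcal E(N^{-k})$ and $w_{i+1}-w_i=\mathcal E(N^{-k-i(k-1)})$ for each fixed $i$. Set $I=\lceil k\rceil$ and $z_N=y_N+w_I$. This proves the first part of (3.1). Since $k+I(k-1)\ge k^2$, we also obtain

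$$
\dot z_N=Q_{N,t}(z_N)-\big[R_t(w_I)-R_t(w_{I-1})\big]=Q_{N,t}(z_N)+\mathcal E(N^{-k^2}).\tag{3.4}
$$

The curve $y_{2N}-y_N$ is known and bounded by $CN^{-k}$. Hence both $z_{2N}-y_N$ and $v=z_{2N}-z_N$ are $\mathcal E(N^{-k})$. By Lemma 3.1, the $j$-th derivative of $Q_{2N,t}-Q_{N,t}$ at $y_N(t)$ is $O(N^{-k(k-j)})$. Expanding this polynomial around $y_N(t)$ yields

$$
(Q_{2N,t}-Q_{N,t})(z_{2N})=\sum_{j=0}^m\mathcal E(N^{-k(k-j)})\,\mathcal E(N^{-kj})=\mathcal E(N^{-k^2}).
$$

Subtract (3.4) for $N$ from (3.4) for $2N$ and use (3.3). This gives $\dot v=(A_N+M)v+\mathcal E(N^{-k^2})$ with $M=\mathcal E(N^{1-k})$. As $v(0)=0$,

$$
v(t)=\int_0^tU(t,s)M(s)v(s)\,ds+\mathcal E(N^{-k^2}).
$$

Starting from $v=\mathcal E(N^{-k})$ and applying this identity $I$ times, we find $v=\mathcal E(N^{-k^2})$.

Finally, $F=\mathcal E(a)$ implies $|F|\le Ca$. Thus $z_N\to z$, and (3.2) follows. ∎

### 3.3. Evaluation at an Unknown Point

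Inserting an unbiased estimate of $z(t)$ into $\operatorname{div}\xi$ would create a bias. The next lemma removes this bias for band-limited functions.

Fix a smooth, real, even function $\widehat\Gamma$ that equals one for $|\omega|\le1$ and zero for $|\omega|\ge2$. Put

$$
\Gamma(u)=(2\pi)^{-d}\int\widehat\Gamma(\omega)e^{i\omega\cdot u}\,d\omega,\qquad\Gamma_\sigma=\sigma^{-d}\Gamma(\cdot/\sigma).
$$

Let $p$ be the probability density on $\mathbb R^d$ proportional to $(1+|u|)^{-d-1}$.

**Lemma 3.4** (Weighted Random Evaluation Point)**.** *Let $\zeta=y+v_1+\dots+v_n\in\mathbb R^d$ with $y$ known. Suppose that independent unbiased estimates of each $v_j$, bounded by $\delta_j$, can be drawn, and put $s^2=\sum_j\delta_j^2$. For every $\sigma>0$ one can generate $(Z,\alpha)\in\mathbb R^d\times\mathbb R$ such that*

$$
|\alpha|\le Ce^{Cs^2/\sigma^2},\qquad\mathbb E[\alpha\,g(Z)]=(\Gamma_\sigma*g)(\zeta)
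$$

*for all bounded measurable $g$. The construction uses $J_j$ estimates of $v_j$, where the $J_j$ are independent and $\Pr(J_j=q)=2^{1-q}$ for $q\ge2$.*

*Proof.* Draw the $J_j$ and the estimates $\widehat v_{j,1},\dots,\widehat v_{j,J_j}$. For $\omega\in\mathbb C^d$, define

$$
E_j(\omega)=1+i\omega\cdot\widehat v_{j,1}+\frac{2^{J_j-1}}{J_j!}\prod_{l=1}^{J_j}(i\omega\cdot\widehat v_{j,l}).
$$

Summing the exponential series gives $\mathbb EE_j(\omega)=e^{i\omega\cdot v_j}$.

Put $\tau=\delta_j|\omega|$. The last term of $E_j$ is bounded by $\tau^2e^{2\tau}$. Moreover, $|e^{-w}(1+w)-1|\le|w|^2e^{|w|}$ for $w\in\mathbb C$. Therefore

$$
\big|e^{-i\omega\cdot\widehat v_{j,1}}E_j(\omega)\big|\le1+2\tau^2e^{3\tau}\le e^{C\tau^2}.
$$

Set

$$
Y=y+\sum_j\widehat v_{j,1},\qquad F(\omega)=\prod_je^{-i\omega\cdot\widehat v_{j,1}}E_j(\omega).
$$

Then $F$ is entire, and by independence

$$
|F(\omega)|\le e^{Cs^2|\omega|^2},\qquad\mathbb E\big[e^{i\omega\cdot Y}F(\omega)\big]=e^{i\omega\cdot\zeta}.\tag{3.5}
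$$

Now consider the random kernel

$$
\kappa(u)=\operatorname{Re}\,(2\pi)^{-d}\int\widehat\Gamma(\omega)F(\omega/\sigma)e^{i\omega\cdot u}\,d\omega .
$$

By (3.5) and Cauchy's estimates, the derivatives of $F(\cdot/\sigma)$ up to order $d+1$ are bounded by $Ce^{Cs^2/\sigma^2}$ on the support of $\widehat\Gamma$. Integration by parts gives $|\kappa|\le Ce^{Cs^2/\sigma^2}p$. By (3.5) again, $\mathbb E\,\kappa((Y-u)/\sigma)=\Gamma((\zeta-u)/\sigma)$ for every $u$.

Draw $V\sim p$ independently and return $Z=Y-\sigma V$ and $\alpha=\kappa(V)/p(V)$. Fubini's theorem yields

$$
\mathbb E[\alpha g(Z)]=\int\sigma^{-d}\,\mathbb E\,\kappa\big((Y-u)/\sigma\big)\,g(u)\,du=(\Gamma_\sigma*g)(\zeta).\qquad∎
$$

### 3.4. Estimators for Liouville's Formula

Let $\sigma_\ell=2^{-\ell}$. Using convolution in space, we decompose the divergence into

$$
g_0=\Gamma_1*\operatorname{div}\xi,\qquad g_\ell=(\Gamma_{\sigma_\ell}-\Gamma_{\sigma_{\ell-1}})*\operatorname{div}\xi\quad(\ell\ge1).
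$$

Since $\operatorname{div}\xi$ is bounded and uniformly continuous, $\sum_\ell g_\ell=\operatorname{div}\xi$ uniformly. The supports of the Fourier transforms show that

$$
\Gamma_{\sigma_{\ell+1}}*g_\ell=g_\ell.\tag{3.6}
$$

**Lemma 3.5** (Estimating a Frequency Band)**.** *For a given point $(u,t)$, $C$ evaluations yield an unbiased estimate $\widehat g_\ell(u,t)$ of $g_\ell(u,t)$ that is bounded by $C\sigma_\ell^{k-1}$. In particular, $|g_\ell|\le C\sigma_\ell^{k-1}$.*

*Proof.* Let $\ell\ge1$ and $\psi=\Gamma_1-\Gamma_2$. This is a Schwartz function whose Fourier transform vanishes near zero, so all moments of $\nabla\psi$ vanish. If $P$ is the interpolant with center $u$ and radius $\sigma_\ell$, then

$$
g_\ell(u,t)=\sigma_\ell^{-1}\int\nabla\psi(v)\cdot\big(\xi(\cdot,t)-P\big)(u-\sigma_\ell v)\,dv .
$$

By Lemma 3.1, the integrand is bounded by $C\sigma_\ell^kp(v)$. Importance sampling with a single draw from $p$ gives the estimate. For $\ell=0$, use $\Gamma$ in place of $\psi$ and $P=0$. ∎

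**Theorem 3.6** (Bounded Estimators of the Log-Density)**.** *Let $k\ge3/2$. There is a constant $B$ such that the following estimators of $L(x)$ exist, with values in $[-B,B]$.*

*(i) An unbiased estimator whose cost satisfies $\Pr(T>n)\le Cn^{-\gamma}$ for all $n>0$.*

*(ii) For every $n\ge0$, an estimator with at most $n$ evaluations and bias at most $Cr(n)$.*

*Proof.* (i) Draw $t$ uniformly from $[0,1]$, and draw $\ell\ge0$ with probability $\pi_\ell$ proportional to $\sigma_\ell^{k-1}$. Put

$$
N=N_\ell=\max\big\{N_0,\lceil\sigma_\ell^{-1/(k+1/2)}\rceil\big\}
$$

and write

$$
z(t)=y_N(t)+\sum_{j=1}^N\frac{z_N(t)-y_N(t)}N+\big(z(t)-z_N(t)\big).\tag{3.7}
$$

After $CN$ shared evaluations, each of the $N$ middle terms has an unbiased estimator of size $CN^{-k-1}$ and cost $C$, by (3.1).

To estimate the last term, draw $i\ge0$ with probability proportional to $2^{-ik^2}$. Estimate the $i$-th term of (3.2) and divide by this probability. The result is unbiased, is bounded by $CN^{-k^2}$, and costs $C2^iN$ evaluations.

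Apply Lemma 3.4 to (3.7) with $\sigma=\sigma_{\ell+1}$. By (2.2),

$$
s^2\le CN^{-2k-1}+CN^{-2k^2}\le C\sigma_\ell^2,
$$

so $|\alpha|\le C$. Return $\alpha\,\widehat g_\ell(Z,t)/\pi_\ell$, using fresh randomness for $\widehat g_\ell$. This is bounded by a constant. By (3.6), its mean is

$$
\sum_\ell\int_0^1g_\ell(z(t),t)\,dt=L(x).
$$

To bound the cost, choose $\beta\in(\gamma,k^2)$. The $J_j$ have moments of all orders, and $2^i$ has a finite moment of order $\beta$. Minkowski's inequality gives $\mathbb E[T^\beta\mid\ell]\le CN_\ell^\beta$. Since $\pi_\ell\le CN_\ell^{-\gamma}$ and $N_\ell\asymp2^{\ell/(k+1/2)}$,

$$
\Pr(T>n)\le C\sum_\ell N_\ell^{-\gamma}\min\{1,(N_\ell/n)^\beta\}\le Cn^{-\gamma}.
$$

(ii) For $n$ below a fixed constant, return zero. It then suffices to achieve bias $Cr(N)$ with $CN$ evaluations for large $N$.

For a small constant $\lambda>0$, let $\ell_*$ be the largest index with

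$$
\sigma_{\ell_*}\ge N^{-k-1/2}(\lambda\log N)^{-1/2}.
$$

Use the same $N$ for all $\ell\le\ell_*$ and omit the last term in (3.7). Lemmas 3.4 and 3.5 give an unbiased estimator of $g_\ell(z_N(t),t)$ bounded by

$$
b_\ell=C\sigma_\ell^{k-1}\exp\big(CN^{-2k-1}\sigma_\ell^{-2}\big).
$$

The $b_\ell$ with $\sigma_\ell\ge N^{-k-1/2}$ have a bounded sum. The remaining ones with $\ell\le\ell_*$ sum to at most $CN^{-\gamma+C\lambda}$, which is bounded if $\lambda$ is small.

Draw $t$ uniformly and $\ell\le\ell_*$ with probability proportional to $b_\ell$, and divide the estimate by this probability. The result is bounded by a constant. If $\sum_jJ_j>4N$, return zero without any evaluation. As $\mathbb EJ_j=3$, Chernoff's bound shows that this has probability at most $e^{-cN}$.

The cost is now at most $CN$. The divergence is Hölder continuous with exponent $\min\{1,k-1\}$. By Lemma 3.5, (3.2) and (2.2), the bias is at most

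$$
C\sigma_{\ell_*}^{k-1}+CN^{-k^2\min\{1,k-1\}}+Ce^{-cN}\le Cr(N).\qquad∎
$$

## 4. Main Results

We first convert the estimators into samplers. We then construct vector fields that show the resulting rates to be optimal.

### 4.1. Upper Bounds

**Theorem 4.1** (Exact and Budgeted Samplers)**.** *Let $k\ge3/2$.*

*(i) There is an exact sampler with $\Pr(T>N)\le CN^{-\gamma}$ for all $N\ge1$ and $\xi\in\mathcal F_k$.*

*(ii) For every $N\ge2$ there is a sampler with budget $N$ whose output has a $\nu$-density $q_\xi\ge c$ satisfying*

$$
\|q_\xi-f_\xi\|_\infty\le Cr(N),\qquad\mathrm{KL}(\mu_\xi\|\widetilde\mu_\xi)\le Cr(N)^2\qquad(\xi\in\mathcal F_k).
$$

*Proof.* Both samplers perform trials $i=1,2,\dots$ until one is accepted. In trial $i$, draw $X_i\sim\nu$ and an independent Poisson variable $K_i$ with mean $2B$. Compute conditionally independent estimates $\Lambda_{i1},\dots,\Lambda_{iK_i}$ of $L(X_i)$. Accept and return $X_i$ with probability

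$$
\prod_{j=1}^{K_i}\frac{B+\Lambda_{ij}}{2B}\in[0,1].
$$

(i) Use Theorem 3.6(i). By the generating function of the Poisson law, the acceptance probability given $X_i=x$ is

$$
a(x)=\exp\Big(2B\Big(\frac{B+L(x)}{2B}-1\Big)\Big)=e^{-B}f_\xi(x).
$$

The output therefore has law $\mu_\xi$.

Let $S$ be the total number of calls to the estimator. The sampler stops at the latest when $K_i=0$ for the first time, so $S$ has moments of all orders. If $T>N$, then for some $j\le S$ the $j$-th call costs more than $N/(2j^2)$. Whether this call takes place, and at which point, is decided before it starts. Hence

$$
\Pr(T>N)\le C\sum_{j\ge1}\Pr(S\ge j)\,(2j^2/N)^\gamma\le CN^{-\gamma}.
$$

(ii) For $\Lambda_{ij}$, use Theorem 3.6(ii) with $n=N/(4i^2j^2)$. These budgets sum to less than $N$.

Let $a_i(x)$ be the acceptance probability in trial $i$. Both $a_i$ and $a$ are at least $\Pr(K_i=0)=e^{-2B}$. Since $r(N/u)\le Cu^{\gamma+k}r(N)$ for $u\ge1$, comparing the products factor by factor gives

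$$
\|a_i-a\|_\infty\le C\sum_{j\ge1}\Pr(K_i\ge j)\,r\Big(\frac N{4i^2j^2}\Big)\le Ci^{2(\gamma+k)}r(N).
$$

The output density is

$$
q_\xi=\sum_{i\ge1}a_i\prod_{l<i}\Big(1-\int a_l\,d\nu\Big)\ge e^{-2B}.
$$

Replacing every $a_i$ by $a$ in this series gives $f_\xi$. It follows that

$$
\|q_\xi-f_\xi\|_\infty\le\sum_{i\ge1}(1-e^{-2B})^{i-2}\sum_{l\le i}\|a_l-a\|_\infty\le Cr(N).
$$

Finally, $\mathrm{KL}(\mu_\xi\|\widetilde\mu_\xi)\le\int(f_\xi-q_\xi)^2/q_\xi\,d\nu\le Cr(N)^2$. ∎

### 4.2. Lower Bounds

The difficult fields generate a fine ripple in the density, whose position is determined by an integral over time. Fix a closed cube $D\subset\Omega$ with edges parallel to the axes, and $\chi\in C_c^\infty(\Omega)$ equal to one near $D$. Let $\mathbf e$ be the first unit vector.

**Lemma 4.2** (A Shifted Ripple)**.** *There is $c_0>0$ with the following property. Let $a\in C^k([0,1])$ be supported in $[0,\frac12]$ and let $W\in C^k(\mathbb R)$, both with norm at most $c_0$. Then there is a field*

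$$
\xi(x,t)=a(t)\chi(x)\mathbf e+\xi_W(x,t)\in\mathcal F_k,
$$

*where $\xi_W$ depends only on $W$, such that*

$$
f_\xi(x)=1+W'(x_1+\theta)\quad\text{for }x\in D,\qquad\theta=\int_0^1a(t)\,dt .
$$

*Proof.* Fix a smooth function $b$ with $b=0$ on $[0,\frac12]$ and $b(1)=1$. Put $V(x)=\chi(x)W(x_1)\mathbf e$ and $G_t=\mathrm{id}+b(t)V$. For small $c_0$, the map $(x,t)\mapsto(G_t(x),t)$ is a diffeomorphism that is $C^k$-close to the identity. Define $\xi_W$ by

$$
\xi_W(G_t(x),t)=b'(t)V(x).
$$

As $k>1$, the standard Hölder bounds for inverses and compositions give $\|\xi_W\|_{C^k}\le Cc_0$. Both summands of $\xi$ vanish outside $\operatorname{supp}\chi$. Thus $\xi\in\mathcal F_k$ for small $c_0$.

Near $D$, the flow over $[0,\frac12]$ is the translation by $\theta\mathbf e$. The flow over $[\frac12,1]$ is $G_1$, whose Jacobian determinant is $1+W'(x_1)$ on the neighborhood where $\chi=1$. The claim follows from $f_\xi=\det D\Phi$. ∎

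**Theorem 4.3** (Optimal Numerical Error)**.** *Let $k\ge3/2$ and $N\ge2$. With infima over all samplers with budget $N$,*

$$
\inf\sup_{\xi\in\mathcal F_k}\mathrm{TV}(\mu_\xi,\widetilde\mu_\xi)\asymp r(N),\qquad
\inf\sup_{\xi\in\mathcal F_k}\mathrm{KL}(\mu_\xi\|\widetilde\mu_\xi)\asymp\big(N^{2k+1}\log N\big)^{-(k-1)}.
$$

*The lower bounds hold for all $k>1$, even if an evaluation at time $t$ reveals $\xi$ and its derivatives on all of $\mathbb R^d\times\{t\}$.*

*Proof.* The upper bounds follow from Theorem 4.1(ii). By Pinsker's inequality and monotonicity in $N$, it remains to prove the lower bound in total variation for large $N$.

Fix $\varphi\in C_c^\infty(0,1)$ with integral one. Let $s_1,\dots,s_{2N}$ be independent uniform signs, and let $c_1>0$ be small. Set

$$
a_N(t)=c_1N^{-k}\sum_{j=1}^{2N}s_j\,\varphi(4Nt-j+1).
$$

Its integral is $\theta=\delta\sum_js_j$ with $\delta=c_1N^{-k-1}/4$.

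Choose $\omega_N$ such that the side length of $D$ is a multiple of $2\pi/\omega_N$ and

$$
1\le\frac{\omega_N\,\delta\sqrt N}{\sqrt{(2\gamma+2)\log N}}\le2.\tag{4.1}
$$

Then $\omega_N\asymp N^{k+1/2}\sqrt{\log N}$. Put $W_N(u)=c_1\omega_N^{-k}\sin(\omega_Nu)$. Both $a_N$ and $W_N$ have $C^k$ norm at most $Cc_1$. Let $\xi$ be the random field given by Lemma 4.2, and consider the test function

$$
F(x)=\mathbf 1_D(x)\cos\big(\omega_N(x_1+\theta)\big).
$$

For every choice of signs,

$$
\int F\,d\mu_\xi=\tfrac12c_1\nu(D)\,\omega_N^{1-k}\ge c\,r(N).\tag{4.2}
$$

Each evaluation depends on at most one sign, which we may reveal to the sampler. Condition on the sampler's internal randomness and on the signs revealed during its run. Its output $X$ is then fixed, while at least $N$ signs remain independent and uniform. Averaging $e^{i\omega_N\theta}$ over these signs gives

$$
|\mathbb EF(X)|\le|\cos(\omega_N\delta)|^N\le e^{-N\omega_N^2\delta^2/2}\le N^{-\gamma-1}.\tag{4.3}
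$$

Here we used (4.1) and $\cos u\le e^{-u^2/2}$ on $[0,\pi/2]$. Since $|F|\le1$ and $N^{-\gamma-1}=o(r(N))$, (4.2) and (4.3) imply

$$
\mathbb E_s\,\mathrm{TV}(\mu_\xi,\widetilde\mu_\xi)\ge c\,r(N).\tag{4.4}
$$

∎

**Remark 4.4.** Suppose that the $N$ evaluation times are prescribed, as for an explicit Runge-Kutta scheme on a fixed grid. In $a_N$, take $s_j=0$ on the at most $N$ bumps whose support contains an evaluation time, and $s_j=1$ otherwise. The sampler cannot distinguish $\xi=a_N\chi\mathbf e$ from the zero field. However, $f_\xi=1+\theta\,\partial_1\chi+O(\theta^2)$ with $\theta\asymp N^{-k}$. By Pinsker's inequality, the worst-case KL error is at least $cN^{-2k}$, whatever the order of the scheme.

### 4.3. The Threshold for Exact Sampling

Theorem 4.3 excludes exact samplers with a fixed budget. For the expected cost, the answer depends on the regularity.

**Theorem 4.5** (Exact Sampling at Finite Expected Cost)**.** *Let $k>1$. An exact sampler with $\sup_{\xi\in\mathcal F_k}\mathbb ET<\infty$ exists if and only if $k>3/2$.*

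*Proof.* If $k>3/2$, then $\gamma>1$ and the tail in Theorem 4.1(i) is summable.

For the converse it suffices to treat $k=3/2$ with arbitrary $H$, because $C^{3/2}$ embeds into $C^k$ for smaller $k$. We superimpose the previous construction over all sufficiently large powers of two, with independent signs at each scale:

$$
a=\sum_{N=2^\ell}a_N,\qquad W=\sum_{N=2^\ell}W_N .
$$

We have

$$
|a'(t)-a'(t')|\le Cc_1\sum_{N=2^\ell}\min\{N^{-1/2},N^{1/2}|t-t'|\}\le Cc_1|t-t'|^{1/2}.
$$

By (4.1), $\omega_{2N}\ge2\omega_N$, so the same estimate applies to $W$. Thus both $C^{3/2}$ norms are at most $Cc_1$, and Lemma 4.2 applies.

Fix a scale $N$ and define $F$ with $\theta=\int a$. Equation (4.2) still holds, since the other frequencies are orthogonal to $F$ on $D$. Estimate (4.3) holds after conditioning on all signs of the other scales. Hence (4.4) holds at every scale for one and the same random field.

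Stop an exact sampler when it requests evaluation $N+1$, and return an arbitrary point. This gives a sampler with budget $N$ and total variation error at most $\Pr(T>N)$. Therefore

$$
\mathbb E_s\Pr(T>N)\ge c\,r(N)=cN^{-1}(\log N)^{-1/4}.
$$

Summing over the scales $\ell\ge\ell_0$ in use, we obtain

$$
\mathbb E_s\mathbb E\,T\ge\sum_{\ell\ge\ell_0}2^{\ell-1}\,\mathbb E_s\Pr(T>2^\ell)\ge c\sum_{\ell\ge\ell_0}\ell^{-1/4}=\infty.\qquad∎
$$

The constants in Theorem 4.1 grow very quickly with $d$. If Jacobians are available and the optimal tail is not required, a Runge-Kutta proposal combined with the series method [4] avoids this growth.

**Proposition 4.6** (Dependence on the Dimension)**.** *Let $k\ge3$ be an integer. Consider fields that vanish outside $\Omega$ and whose derivatives of orders $0,\dots,k$ are bounded by $H$ in the Euclidean operator norms. If each evaluation returns $\xi$ and $D_x\xi$, there is an exact sampler with $\mathbb ET\le C(k,H)\,d^{1/(k-1)}$.*

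*Proof.* In this proof, constants depend only on $k$ and $H$. Let $\Psi_n$ approximate $\Phi^{-1}$ by $n$ steps of an explicit Runge-Kutta method of order $k-1$. For $n\ge C$, each step is the identity plus a contraction and fixes the complement of $\Omega$. Hence $\Psi_n$ is a diffeomorphism of $\Omega$, as in [5, Section 3.2].

Differentiating the method amounts to applying it to the variational equation. The standard global error bound [6, Section II.3] therefore gives

$$
|\Psi_n-\Phi^{-1}|+\|D\Psi_n-D\Phi^{-1}\|\le Cn^{1-k}.
$$

For $Z\sim\nu$, the proposal $X=\Psi_n(Z)$ has the computable $\nu$-density $q(X)=1/\det D\Psi_n(Z)$. We have $L(\Phi^{-1}(Z))=-\log\det D\Phi^{-1}(Z)$, and $L$ is $Cd$-Lipschitz by (2.1). Thus $|L(X)-\log q(X)|\le Cdn^{1-k}$. The same method with $2^jn$ steps approximates (2.1) within $Cd(2^jn)^{1-k}$. Choose $n\asymp d^{1/(k-1)}$ so that these two bounds are at most $1$ and $2^{-j(k-1)}$.

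Draw $U$ uniformly from $(0,1)$ and accept $X$ if

$$
\log U\le L(X)-\log q(X)-1 .
$$

This is exact rejection sampling with acceptance probability $e^{-1}$. To decide the inequality, compute the approximations for $j=0,1,\dots$ until the error bound settles it. Since $\log U$ has a density bounded by one, level $j+1$ is needed with probability at most $4\cdot2^{-j(k-1)}$. As $k\ge3$, a trial has expected cost at most $Cn$. Wald's identity completes the proof. ∎

### 4.4. Consequences for Learning

**Corollary 4.7** (Learning Error Including Numerics)**.** *Let $k\ge3/2$, let $\mu$ be a target measure on $\Omega$, and let $\widehat\xi\in\mathcal F_k$ be the output of any learning algorithm. The sampler of Theorem 4.1(ii) satisfies*

$$
\mathrm{KL}(\mu\|\widetilde\mu_{\widehat\xi})\le2\,\mathrm{KL}(\mu\|\mu_{\widehat\xi})+C\big(N^{2k+1}\log N\big)^{-(k-1)}.
$$

*Proof.* Put $u=\log(f_{\widehat\xi}/q_{\widehat\xi})$. Both densities are bounded below, so $\|u\|_\infty\le Cr(N)$. We have

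$$
\mathrm{KL}(\mu\|\widetilde\mu_{\widehat\xi})=\mathrm{KL}(\mu\|\mu_{\widehat\xi})+\mathrm{KL}(\mu_{\widehat\xi}\|\widetilde\mu_{\widehat\xi})+\int u\,d(\mu-\mu_{\widehat\xi}).
$$

The second term is at most $Cr(N)^2$. By Pinsker's and Young's inequalities, the third is at most $\mathrm{KL}(\mu\|\mu_{\widehat\xi})+Cr(N)^2$. ∎

A learning guarantee of precision $\varepsilon$ for exact flows in $\mathcal F_k$ is thus retained, up to a constant factor, with $O(\varepsilon^{-1/((k-1)(2k+1))})$ evaluations per generated sample. For $k=4$ this is $O(\varepsilon^{-1/27})$, compared with the $O(\varepsilon^{-1/2})$ steps required by the numerical term in [5]. For $k>3/2$, the exact sampler retains the guarantee unchanged, at an expected cost independent of $\varepsilon$.

These statements concern sampling from a trained field with a known $C^k$ bound. They count evaluations of that field and do not bound the cost of training or of the remaining arithmetic.

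## References

[1] A. Beskos and G. O. Roberts, *Exact simulation of diffusions*, Ann. Appl. Probab. 15 (2005).

[2] F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin, *High-accuracy sampling for diffusion models and log-concave distributions*, preprint, 2026.

[3] R. T. Q. Chen, Y. Rubanova, J. Bettencourt and D. Duvenaud, *Neural ordinary differential equations*, Adv. Neural Inf. Process. Syst. 31 (2018).

[4] L. Devroye, *Non-Uniform Random Variate Generation*, Springer, 1986.

[5] E. C. Ehrhardt, H. Gottschalk and T. J. Riedlinger, *Numerical and statistical analysis of NeuralODE with Runge-Kutta time integration*, arXiv:2503.10729, 2025.

[6] E. Hairer, S. P. Nørsett and G. Wanner, *Solving Ordinary Differential Equations I*, 2nd ed., Springer, 1993.

[7] S. Heinrich and B. Milla, *The randomized complexity of initial value problems*, J. Complexity 24 (2008).

[8] O. Holtz, F. Nazarov and Y. Peres, *New coins from old, smoothly*, Constr. Approx. 33 (2011).

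[9] D. Z. Huang, J. Huang and Z. Lin, *Convergence analysis of probability flow ODE for score-based generative models*, arXiv:2404.09730, 2024.

[10] B. Kacewicz, *Almost optimal solution of initial-value problems by randomized and quantum algorithms*, J. Complexity 22 (2006).

[11] O. Lepski, A. Nemirovski and V. Spokoiny, *On estimation of the $L_r$ norm of a regression function*, Probab. Theory Related Fields 113 (1999).

[12] Y. Marzouk, Z. Ren, S. Wang and J. Zech, *Distribution learning via neural differential equations: a nonparametric statistical perspective*, J. Mach. Learn. Res. 25 (2024).

[13] Ş. Nacu and Y. Peres, *Fast simulation of new coins from old*, Ann. Appl. Probab. 15 (2005).

[14] C.-H. Rhee and P. W. Glynn, *Unbiased estimation with square root convergence for SDE models*, Oper. Res. 63 (2015).
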